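# Sharp Cube-Root Concavity of the Normal-Approximation Rate Envelope and Convex Control-Oriented Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fang *et al.* proved that a closed-form lower bound on the linear quadratic regulator (LQR) cost is convex in the transmit power of a short-packet link, when the block length and error probability are fixed. We strengthen this theorem within the same normal approximation. Block lengths are treated as real, and a loop may leave part of its allotted band idle. We prove that the cube root of the resulting cycle rate is jointly concave in bandwidth, power, and error probability wherever the rate is positive and the error probability is below $1/2$. No condition on the signal-to-noise ratio (SNR) is needed, and the exponent $1/3$ is optimal. For plants with $|\det\mathbf A|\ge1$ and nondegenerate innovations, it follows that the cost is jointly convex in all three variables. This holds for the lower bound and also for the exact directed-information rate-cost function. Finally, for fully actuated loops with fixed bandwidths and error probabilities, we determine the limiting factor by which max-min power allocation increases the excess cost as the blocks grow.

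## I. Introduction

### A. Background and Motivation

In the "mother-daughter system" of Fang *et al.* [1], an orbiter sends commands to several surface probes. Each probe closes a sensing-communication-computing-control ($\mathbf{SC^3}$) loop. The cycles are short, so the links operate in the finite block length (FBL) regime [2], where the rate need not be concave in the power.

The central result of [1], its Theorem 2, is that the rate-cost function is nevertheless convex in the power. (The printed statement reads "concave", but convexity is what is proved and used.) This makes power allocation a convex problem.

That theorem has two limitations. First, bandwidth and reliability are fixed beforehand, although the loops compete for them too. Second, the objective is only a lower bound on the cost, and it becomes constant when a plant has fewer inputs than states. This paper removes both limitations.

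### B. Related Works

*1) Convexity in the FBL regime:* Xu *et al.* gave ranges of the block length on which the energy of a fixed packet is decreasing and convex [5]. Sun *et al.* replaced the dispersion by one and showed that the power needed for a fixed payload is convex in the bandwidth for as long as it decreases [6]. We borrow their idea of confining the analysis to the region where extra bandwidth helps. She *et al.* used the convexity of $Q^{-1}$ to optimize error probabilities [7].

Zhu *et al.* proved that the error probability of a fixed packet is jointly convex in block length and power, at fixed noise power [8]. They assume an SNR of at least 0 dB, an error probability of at most $0.1$, and a lower bound on the rate, and they treat energy budgets by a substitution. Later work dropped the 0 dB assumption but kept a condition linking rate and SNR [9]. These fixed-payload results do not settle the control problem, in which the payload varies and determines the cost.

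*2) Rate-cost functions:* Kostina and Hassibi derived the lower bound used in [1] (see [3]). Tanaka *et al.* expressed the exact tradeoff between directed information and cost as a log-determinant program [4]. Its value is convex in the rate, but this is insufficient here because the FBL rate is not concave. Recent $\mathbf{SC^3}$ designs include more resources. Among them, [10] optimizes the lower bound as a numerically supported proxy, and [11] uses an iterative method. Table I lists the closest results.

**Table I. Comparison of convexity results**

| Work | Convex quantity | Variables | Main restrictions |
|---|---|---|---|
| [1] | LQR lower bound | Power | Fixed block length and error probability |
| [5] | Packet energy | Block length | Fixed payload, limited range |
| [6] | Required power | Bandwidth | Fixed payload, unit dispersion, decreasing range |
| [8], [9] | Error probability | Block length, power | Fixed payload, rate-SNR conditions |
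| This work | LQR lower bound and exact rate-cost function | Allotted bandwidth, power, error probability | Idle band allowed, $\epsilon<1/2$, plant condition (2) |

### C. Main Contributions

All results concern the normal approximation with error probabilities below $1/2$.

1. We prove that the best cycle rate within a real-valued bandwidth allotment has a jointly concave cube root wherever it is positive. With fixed block length and error probability, the rate raised to $7/8$ is concave in the power wherever the rate is positive. Both exponents are optimal.
2. Under condition (2), we prove joint convexity of both rate-cost functions. The continuous joint allocation problem is therefore equivalent to a convex problem. We also bound the loss from rounding the block lengths.
3. For fixed bandwidths and error probabilities and fully actuated plants, we refine the max-min equivalence of [1]. As the common block length grows, the ratio of excess costs tends to the exponential of a relative entropy. A channel-dependent offset makes this limit one.

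### D. Organization and Notation

Section II gives the model. Section III states the convexity theorems and applies them. Section IV treats max-min schemes, Section V gives examples, and Section VI concludes. The appendices prove Theorems 1 and 2.

Information is measured in nats. $Q$ is the standard Gaussian tail function and $\varphi$ is the standard Gaussian density. Convex functions may take the value $+\infty$, and $\inf\emptyset=+\infty$. We drop the loop index $k$ when discussing one loop.

## II. System Model

There are $K$ loops. Each has an $m$-dimensional state and obeys
$$\mathbf x_{i+1}=\mathbf A\mathbf x_i+\mathbf B\mathbf u_i+\mathbf v_i,\qquad \mathbf y_i=\mathbf C\mathbf x_i+\mathbf w_i,$$
with independent Gaussian noises. Its cost is the long-run average of $\mathbb E[\mathbf x_i^T\mathbf Q\mathbf x_i+\mathbf u_i^T\mathbf R\mathbf u_i]$. Let $\mathbf S$ be the stabilizing solution of the control Riccati equation, $\mathbf\Sigma$ the steady-state Kalman filtering error covariance, and $\mathbf\Sigma_{\mathbf v}$ the covariance of $\mathbf v_i$. Define
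$$
\begin{aligned}
\mathbf M&=\mathbf{SB}(\mathbf R+\mathbf B^T\mathbf{SB})^{-1}\mathbf B^T\mathbf S,& \mathbf\Theta&=\mathbf A^T\mathbf{MA},\\
\mathbf N&=\mathbf{A\Sigma A}^T-\mathbf\Sigma+\mathbf\Sigma_{\mathbf v},& L^0&=\operatorname{tr}(\mathbf\Sigma_{\mathbf v}\mathbf S)+\operatorname{tr}(\mathbf{\Sigma\Theta}).
\end{aligned}\tag{1}
$$
We assume
$$h\triangleq\ln|\det\mathbf A|\ge0,\qquad \mathbf N\succ0.\tag{2}$$
This covers the nontrivial cases of [1], where the modes are unstable and a singular $\mathbf N$ makes the objective constant. The matrix $\mathbf M\succeq0$ may be singular.

A packet of $n$ symbols sent within the transmission window $T$ occupies bandwidth $n/T$. With power $p$, channel gain $g$, and noise spectral density $\sigma_0^2$, the SNR is
$$\gamma=E/n,\qquad E\triangleq gpT/\sigma_0^2.$$
Put $C=\ln(1+\gamma)$, $V=1-(1+\gamma)^{-2}$, and $q=Q^{-1}(\epsilon)$. As in [1], the cycle rate is
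$$R(n,E,\epsilon)=(1-\epsilon)F(n,E,\epsilon),\qquad F=nC-q\sqrt{nV}.\tag{3}$$

A loop allotted bandwidth $\bar n/T$ may transmit the same power in a narrower band. Its best rate is the *rate envelope*
$$\bar R(\bar n,E,\epsilon)=\max_{0\le n\le\bar n}R(n,E,\epsilon),\tag{4}$$
where $n$ is real and $R(0,E,\epsilon)=0$. The envelope is defined on $\mathcal U=(0,\infty)^2\times(0,\tfrac12)$.

We consider two rate-cost functions. The first is the bound of [3] used in [1]:
$$L^{\rm lb}(R)=L^0+\frac{m\det(\mathbf{NM})^{1/m}}{e^{2(R-h)/m}-1}\quad(R>h),\tag{5}$$
with $L^{\rm lb}(R)=+\infty$ for $R\le h$. The second is
$$L^{\rm ex}(R)=L^0+\inf\big\{\operatorname{tr}(\mathbf{\Theta P}):\ 0\prec\mathbf P\preceq\mathbf{APA}^T+\mathbf N,\ I(\mathbf P)\le R\big\},\tag{6}$$
where
$$I(\mathbf P)=\tfrac12\ln\det(\mathbf{APA}^T+\mathbf N)-\tfrac12\ln\det\mathbf P.$$

The word "exact" refers to [4, Theorem 2], stated here with its auxiliary matrix eliminated. Suppose that sensing is perfect, $(\mathbf A,\mathbf B)$ is stabilizable, $(\mathbf A,\mathbf Q)$ is detectable, and $\mathbf R\succ0$. Then the least directed information rate from states to inputs that achieves cost at most $l$ is the minimum of $I(\mathbf P)$ subject to the matrix inequalities in (6) and $L^0+\operatorname{tr}(\mathbf{\Theta P})\le l$. With noisy sensing, (6) is the same program written for the Kalman estimate.

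Our proofs use only the definitions (3)–(6). Inserting the rate (3) into a rate-cost function is a modeling step inherited from [1].

## III. Control-Oriented Optimization of Bandwidth, Power, and Error Probability

Let each $L_k$ be either (5) or (6), and let $\epsilon_{\max}<1/2$. The joint problem, with all variables positive, is
$$
\begin{aligned}
\text{(P1)}\quad\min_{\mathbf n,\mathbf p,\boldsymbol\epsilon}\ &\sum_kL_k\big(R(n_k,E_k,\epsilon_k)\big)\\
\text{s.t. }&\sum_k\frac{n_k}{T_k}\le B_{\max},\quad\sum_kp_k\le P_{\max},\quad\sum_k\epsilon_k\le\epsilon_{\max},\quad n_k\in\mathbb N^+.
\end{aligned}
$$
The stability constraint is absorbed into the infinite values of $L_k$. Replacing the rate by its envelope and dropping integrality gives
$$
\begin{aligned}
\text{(P2)}\quad\min_{\bar{\mathbf n},\mathbf p,\boldsymbol\epsilon}\ &\sum_kL_k\big(\bar R(\bar n_k,E_k,\epsilon_k)\big)\\
\text{s.t. }&\sum_k\frac{\bar n_k}{T_k}\le B_{\max},\quad\sum_kp_k\le P_{\max},\quad\sum_k\epsilon_k\le\epsilon_{\max}.
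\end{aligned}
$$
Problem (P2) has the same infimum as the continuous relaxation of (P1). Indeed, $\bar R\ge R$ and $L_k$ is nonincreasing. Conversely, replacing $\bar n_k$ by a maximizer in (4) preserves feasibility and attains the envelope.

We first describe the shape of the rate.

**Theorem 1.**

1. *The set $\mathcal D=\{\bar R>0\}\subset\mathcal U$ is convex, and $\bar R^{1/3}$ is jointly concave on $\mathcal D$. For every $\alpha>1/3$, $\bar R^\alpha$ is not concave on $\mathcal D$. The same statements hold if the factor $1-\epsilon$ is deleted from (3).*
2. *For fixed $n>0$ and $\epsilon\in(0,\frac12)$, $R^{7/8}$ is concave in $E$ on the half-line where $R>0$. No larger exponent works for all $n$.*

*Proof:* See Appendix A.

The argument in [1, Appendix B] amounts to log-concavity in the SNR, which corresponds to exponent zero. Part 2 replaces this by the optimal exponent.

Part 1 also has a consequence for reliability design. Fix a payload $b>0$, and let
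$$\epsilon^*(\bar n,E)=\inf_{0<n\le\bar n}Q\Big(\frac{nC-b}{\sqrt{nV}}\Big).$$
Where $\epsilon^*<1/2$, it is the infimum of $\epsilon$ over the convex set $\{\max_{n\le\bar n}F\ge b\}\subset\mathcal U$. Hence the region $\{\epsilon^*<1/2\}$ is convex, and $\epsilon^*$ is jointly convex on it, with no further condition on the SNR or the payload.

Our main result follows.

**Theorem 2.** *Assume (2), and let $L$ be $L^{\rm lb}$ or $L^{\rm ex}$.*

1. *$L(\bar R(\bar n,E,\epsilon))$ is jointly convex on $\mathcal U$.*
2. *For fixed $n>0$ and $\epsilon\in(0,\frac12)$, $L(R(n,E,\epsilon))$ is convex in $E>0$.*

*Proof:* See Appendix B.

Theorem 2 of [1] is part 2 with $L=L^{\rm lb}$. Since $E_k$ is linear in $p_k$, part 1 shows that **(P2) is a convex problem**. In particular, every local minimum with finite cost is global. Further convex constraints, such as prescribed values of $\epsilon_k$, may be added.

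To return to integers, take a point of (P2) with finite cost and rates $\bar R_k$. Let $\nu_k$ be the maximizer in (4), put $\gamma_k=E_k/\nu_k$, and suppose $\nu_k\ge1$. Use $\lfloor\nu_k\rfloor$ symbols and scale the power by $\lfloor\nu_k\rfloor/\nu_k$. The SNR is unchanged, the term $nC$ falls by less than $C$, and the penalty $q\sqrt{nV}$ does not increase. Each loop thus loses less than the capacity of one symbol, and
$$\inf\text{(P2)}\le\inf\text{(P1)}\le\sum_kL_k\big(\bar R_k-\ln(1+\gamma_k)\big).\tag{7}$$
We do not claim that the rounded point is the integer optimum.

> **Algorithm 1: Joint control-oriented allocation**
> 1. Compute the quantities in (1) for every loop.
> 2. Solve the convex problem (P2).
> 3. Find each maximizer $\nu_k$ in (4), which is unique by Appendix A.
> 4. Provided all $\nu_k\ge1$, output $\lfloor\nu_k\rfloor$, $p_k\lfloor\nu_k\rfloor/\nu_k$, and $\epsilon_k$.

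## IV. Comparisons With Communication-Oriented Schemes

### A. Max-Min Rate Allocation

By Theorem 1, maximizing $\min_k\bar R_k^{1/3}$ over positive rates under the constraints of (P2) is also a convex problem.

To compare the two design principles, we return to the setting of [1, Theorem 3]. The loops have a common block length $n$, fixed $\epsilon_k\in(0,\frac12)$, and fixed noise power $\sigma^2$, so that $\gamma_k=g_kp_k/\sigma^2$. Only power is allocated, over $\{\mathbf p\ge0:\sum_kp_k\le P_{\max}\}$, and we write the rates as $R_k(p_k)$. In addition to (2), assume full actuation, meaning $\mathbf M_k\succ0$. Put
$$G_k=\det(\mathbf N_k\mathbf\Theta_k)^{1/m},\qquad D_k=L_k-L_k^0,\qquad J(\mathbf p)=\sum_kD_k(R_k(p_k)).$$
Thus $J$ is the excess cost caused by the links. Let $\mathbf p^*$ minimize $J$. For a probability vector $\boldsymbol\pi$ with positive entries, let $\mathbf p^\pi$ maximize
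$$\min_k\Big[R_k(p_k)-\frac m2\ln\frac{G_k}{\pi_k}\Big].\tag{8}$$
The choice $\pi_k\propto G_k$ gives the ordinary max-min scheme. The uniform choice gives the modified max-min scheme of [1], whose stability constraints are inactive for large $n$.

### B. Analysis of the Excess Cost

Let $r_k(p)=(1-\epsilon_k)\ln(1+g_kp/\sigma^2)$. Let $\bar{\mathbf p}$ be the unique allocation that uses all the power and gives every $r_k$ the same value $\bar r$. Define
$$\zeta_k=\frac1{r_k'(\bar p_k)},\qquad\omega_k=\frac{\zeta_k}{\sum_j\zeta_j},\qquad \mathrm{KL}(\boldsymbol\omega\|\boldsymbol\pi)=\sum_k\omega_k\ln\frac{\omega_k}{\pi_k}.$$
If the $\epsilon_k$ are equal, then $\omega_k\propto1/g_k$.

**Theorem 3.** *In this setting, let $n\to\infty$ with the other parameters fixed. For either rate-cost function and every $P_{\max}>0$,*
$$\frac{J(\mathbf p^\pi)}{J(\mathbf p^*)}\to e^{\mathrm{KL}(\boldsymbol\omega\|\boldsymbol\pi)},\qquad n(p_k^\pi-p_k^*)\to\frac{m\zeta_k}{2}\Big[\ln\frac{\omega_k}{\pi_k}-\mathrm{KL}(\boldsymbol\omega\|\boldsymbol\pi)\Big].$$

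*Proof:* We first show that
$$D(R)\ge mGe^{-2R/m},\qquad D(R)\sim mGe^{-2R/m}\quad(R\to\infty).\tag{9}$$
For (5), this is immediate. In (6), feasibility implies $\det\mathbf P\ge e^{-2R}\det\mathbf N$, and $\operatorname{tr}(\mathbf{\Theta P})\ge m\det(\mathbf{\Theta P})^{1/m}$ gives the lower bound. For each $\eta>0$, the matrix $\mathbf P=(1+\eta)Ge^{-2R/m}\mathbf\Theta^{-1}$ is feasible for large $R$. This proves (9).

By Lemma 2 in Appendix B, $D$ is convex in $\tau=1/(R-h)$. It is positive and tends to zero with $\tau$. Hence $D$ is continuous and strictly decreasing in $R$ for large $R$.

Next, $R_k/n\to r_k$ uniformly on $[0,P_{\max}]$, and $R_k'/n\to r_k'$ uniformly near $\bar p_k>0$. By (9), every allocation with $J(\mathbf p)\le J(\bar{\mathbf p})$ satisfies $\min_kR_k/n\ge\bar r-o(1)$. For large $n$, these allocations therefore form a compact set on which $J$ is continuous, so $\mathbf p^*$ exists.

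Comparison with $\bar{\mathbf p}$ in (8) gives the same rate bound for $\mathbf p^\pi$. Every limit point of $\mathbf p^*$ or $\mathbf p^\pi$ thus dominates $\bar{\mathbf p}$ coordinatewise, and the power budget forces it to equal $\bar{\mathbf p}$.

For large $n$, strict monotonicity near $\bar{\mathbf p}$ shows that both allocations use all the power and that $\mathbf p^\pi$ equalizes the terms of (8). Hence
$$mG_ke^{-2R_k(p_k^\pi)/m}=\pi_kZ_n$$
for some $Z_n>0$. Put $\Delta_k=\frac2m[R_k(p_k^*)-R_k(p_k^\pi)]$. By (9) and the mean value theorem,
$$J(\mathbf p^\pi)\sim Z_n,\qquad J(\mathbf p^*)\sim Z_n\sum_k\pi_ke^{-\Delta_k},\qquad p_k^*-p_k^\pi=\frac{m}{2n}(\zeta_k+o(1))\Delta_k.\tag{10}$$
Since $J(\mathbf p^*)\le J(\mathbf p^\pi)$, the $\Delta_k$ are bounded below. The power differences sum to zero, so the $\Delta_k$ are also bounded above. Every limit point of $\boldsymbol\Delta$ lies in the hyperplane $\{\boldsymbol\delta:\sum_k\omega_k\delta_k=0\}$.

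For any fixed $\boldsymbol\delta$ in this hyperplane, the allocation $p_k^\pi+m\zeta_k\delta_k/(2n)$ is feasible for large $n$. Its excess cost is asymptotic to $Z_n\sum_k\pi_ke^{-\delta_k}$. Every limit point of $\boldsymbol\Delta$ must therefore minimize this sum on the hyperplane. Jensen's inequality gives
$$\sum_k\pi_ke^{-\delta_k}=\sum_k\omega_ke^{-\delta_k-\ln(\omega_k/\pi_k)}\ge e^{-\mathrm{KL}(\boldsymbol\omega\|\boldsymbol\pi)},$$
with equality exactly when $\delta_k=\mathrm{KL}(\boldsymbol\omega\|\boldsymbol\pi)-\ln(\omega_k/\pi_k)$ for all $k$. Substitution into (10) completes the proof. ∎

The powers therefore approach one another, as [1] found from high-SNR approximations. Both excess costs vanish, but their ratio tends to one only when $\boldsymbol\pi=\boldsymbol\omega$. For equal error probabilities, this amounts to replacing the offset $\frac m2\ln G_k$ of [1] by $\frac m2\ln(G_kg_k)$.

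## V. Analytical Examples and Discussion

*The envelope cannot be omitted.* For fixed $E$ and large $n$,
$$F=E-q\sqrt{2E}+\frac{E}{4n}\big(3q\sqrt{2E}-2E\big)+O(n^{-2}).$$
At $E=4q^2$, the rate approaches a positive limit from above. If $h$ is below that limit and $\mathbf M\succ0$, then $L^{\rm lb}(R)$ approaches a finite limit from below. It cannot be convex in $n$.

*The determinant condition cannot be dropped.* Take a scalar plant with $0<|A|<1$ and $M,N>0$. Then (5) and (6) agree, and are finite and strictly decreasing, on $R\ge0$. The envelope is zero for small $E$, because the function in (20) below is bounded. The cost is thus first constant and then decreasing in $E$, so it is not convex.

*The exact function matters for underactuated plants.* If $\mathbf M\ne\mathbf 0$ is singular, then $L^{\rm lb}=L^0$ for all $R>h$. In contrast, (22) shows that every feasible $\mathbf P$ has $\mathbf{APA}^T\succeq\mathbf N/(e^{2(R-h)}-1)$. Therefore
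$$L^{\rm ex}(R)\ge L^0+\frac{\operatorname{tr}(\mathbf{NM})}{e^{2(R-h)}-1}.$$
The lower bound misses the entire excess cost, whereas Theorem 2 still applies to $L^{\rm ex}$.

*The offset matters.* Take four loops with equal error probabilities and $g_k\propto k^{-2}$. Then $\boldsymbol\omega=(1,4,9,16)/30$. The modified max-min scheme of [1] has limiting excess-cost ratio $4\prod_k\omega_k^{\omega_k}\approx1.36$. With the corrected offset, the limit is one.

## VI. Conclusions

Under the normal approximation with $\epsilon<1/2$, the positive part of the rate envelope has a concave cube root on its support, and this exponent is optimal. For plants satisfying (2), both the closed-form and the exact rate-cost functions are consequently jointly convex in allotted bandwidth, power, and error probability. We have also determined the limiting loss of max-min power allocation for fully actuated plants. Exact integer allocation of a shared band and multi-stream transmission are not resolved here.

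## Appendix A: Proof of Theorem 1

We use the notation
$$x=\frac\gamma{1+\gamma},\quad v=(1-x)^2=1-V,\quad s=\frac q{2\sqrt{nV}},\quad w=sV,\quad\rho=C-2w=\frac Fn,$$
$$\kappa=1-6sv,\qquad d=1-\frac{2vC}V=1-\frac{2C}{e^{2C}-1}\in(0,1).$$
Note that $C=-\ln(1-x)$ and $V=x(2-x)$. At fixed $E$ and $\epsilon$,
$$\partial_nF=C-x-sx^2(3-2x).$$
Hence $\partial_nR\ge0$ if and only if
$$s\le s^*\triangleq\frac H{3-2x},\qquad H\triangleq\frac{C-x}{x^2}=\sum_{j\ge0}\frac{x^j}{j+2}.\tag{11}$$

### A. A Scalar Inequality

**Lemma 1.** *If $\rho>0$ and $0<s\le s^*$, then $\kappa>0$ and $d^2\le\kappa(C+\frac32\rho)$.*

*Proof:* Suppose first that $x\ge2/3$. Then $C\ge\ln3>1$. Since $d$ increases with $C$, we have $d\ge1-\frac14\ln3>\frac12$. The condition $\rho>0$ means $s<C/(2V)$, so
$$\kappa>1-\frac{3vC}V=\frac{3d-1}2\ge d^2.$$
The last step is $(2d-1)(1-d)\ge0$. As $C+\frac32\rho>1$, the claim follows.

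Now let $x<2/3$, and put $\xi=x(1+x/6)$. It suffices to prove
$$d\le\xi,\qquad\kappa\ge\tfrac23\xi,\qquad C+\tfrac32\rho\ge\tfrac32\xi.\tag{12}$$

For the first bound, multiplication of power series gives
$$vC=x-\tfrac32x^2+\sum_{j\ge3}\frac{2x^j}{j(j-1)(j-2)}\ge x-\tfrac32x^2+\tfrac13x^3+\tfrac1{12}x^4.$$
Thus $Vd=V-2vC\le x^2(2-\frac23x-\frac16x^2)=V\xi$.

For the second bound, $H\le\frac12+\frac x{3(1-x)}$ gives $6vH\le(1-x)(3-x)$. By (11),
$$\kappa\ge\frac{x(2-x)}{3-2x}\ge\tfrac23\xi,$$
where we used $2(3-2x)(1+x/6)=3(2-x)-\frac23x^2$.

For the third bound, (11) and $C=x+x^2H$ give
$$C+\tfrac32\rho=\tfrac52C-3sV\ge\frac{x\,[15-10x-H(12-21x+10x^2)]}{2(3-2x)}.\tag{13}$$
Moreover,
$$H(12-21x+10x^2)=6-\tfrac{13}2x+x^2+\sum_{j\ge3}\frac{j^2+20}{j(j+1)(j+2)}x^j.$$
Each coefficient in the sum is at most $1/2$, since $j^3+j^2+2j\ge40$ for $j\ge3$. The sum is therefore at most $x^3/(2(1-x))\le x$. The bracket in (13) is then at least
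$$9-\tfrac92x-x^2=3(3-2x)(1+x/6).$$
This proves (12). ∎

### B. The Hessian

We show that $R^{1/3}$ has a negative definite Hessian at every point where $R>0$ and $\partial_nR\ge0$.

Let dots denote derivatives along a straight line in $(n,E,\epsilon)$ through such a point. Put
$$a=\dot n/n,\qquad b=\dot\gamma/(1+\gamma),\qquad c=\dot q/q.$$
These are invertible linear coordinates for the direction of the line. For any smooth $f$, the first two derivatives of $nf(E/n)$ along the line are $\dot nf+nf'\dot\gamma$ and $nf''\dot\gamma^2$. Thus $nC$ has derivatives $n(aC+b)$ and $-nb^2$. For $W=nV$,
$$z_0\triangleq\frac{\dot W}W=a+\frac{2vb}V,\qquad\frac{\ddot W}W=-\frac{6vb^2}V.$$
Also, $\dot q=-\dot\epsilon/\varphi(q)$ and $\ddot q=q\dot q^2$. The penalty $q\sqrt W=2nw$ therefore has first and second derivatives
$$2nw\Big(c+\frac{z_0}2\Big),\qquad 2nw\Big(q^2c^2+cz_0-\frac{3vb^2}V-\frac{z_0^2}4\Big).$$
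With $z=z_0-2c$, subtraction yields
$$\frac{\dot F}n=(\rho+w)z+db+2\rho c,\qquad\frac{\ddot F}n=\frac w2z^2-\kappa b^2-2w(1+q^2)c^2.\tag{14}$$

Put $\theta=q\varphi(q)/(1-\epsilon)$. Since $q\varphi(q)\le\varphi(1)<1/4$, we have $0<\theta<1$. The factor $1-\epsilon$ is affine, with derivative $(1-\epsilon)\theta c$. If this factor is deleted, the calculation below holds with $\theta=0$. We obtain
$$y\triangleq\frac{\dot R}{(1-\epsilon)n}=\frac{\dot F}n+\theta\rho c,\qquad\frac{\ddot R}{(1-\epsilon)n}=\frac{\ddot F}n+2\theta c(y-\theta\rho c).\tag{15}$$

Let $0<\alpha\le1/2$ and $\beta=1/(1-\alpha)\in(1,2]$. The second derivative of $R^\alpha$ has the sign of
$$\mathcal H=\frac{\ddot R}{(1-\epsilon)n}-\frac{y^2}{\beta\rho}.$$
Define
$$\tilde y=y-\beta\theta\rho c,\qquad\mu=[2-(\beta-1)\theta]\rho,\qquad\chi=2w(1+q^2)+(2-\beta)\theta^2\rho.$$
Then $(\rho+w)z=\tilde y-db-\mu c$, and $(\tilde y,b,c)$ are again invertible coordinates. Completing the square with (14) and (15) gives
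$$\mathcal H=\frac{w\,(\tilde y-db-\mu c)^2}{2(\rho+w)^2}-\Big[\frac{\tilde y^2}{\beta\rho}+\kappa b^2+\chi c^2\Big].\tag{16}$$

The bracket is positive definite by Lemma 1. By the Cauchy–Schwarz inequality, the maximum ratio of $(\tilde y-db-\mu c)^2$ to the bracket is $\beta\rho+d^2/\kappa+\mu^2/\chi$. Thus $\mathcal H$ is negative semidefinite if and only if
$$\beta\rho+\frac{d^2}\kappa+\frac{\mu^2}\chi\le\frac{2(\rho+w)^2}w=C+3\rho+\frac{2\rho^2}w,\tag{17}$$
and it is negative definite if the inequality is strict.

For $\alpha=1/3$, we have $\beta=3/2$. Lemma 1, together with $0<\mu\le2\rho$ and $\chi>2w$, gives
$$\tfrac32\rho+\frac{d^2}\kappa\le C+3\rho,\qquad\frac{\mu^2}\chi<\frac{2\rho^2}w.\tag{18}$$
Hence (17) holds strictly.

### C. Concavity of the Envelope

*Uniqueness of the maximizer.* We have
$$R>0\iff\frac{nC^2}V>q^2\iff E\,\frac{C^2}{\gamma V}>q^2,\tag{19}$$
and
$$\frac{C^2}{\gamma V}=\frac{e^{C/2}}2\cdot\frac{C/2}{\sinh(C/2)}\cdot\frac C{\sinh C}.\tag{20}$$
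The function $t/\sinh t$ is log-concave, since its logarithm has second derivative $\sinh^{-2}t-t^{-2}<0$. Thus (20) is log-concave in $C$. As $C$ is monotone in $n$, the set $\{n:R>0\}$ is an interval for fixed $E$ and $\epsilon$.

By Part B, every critical point of $n\mapsto R$ in this interval is a strict local maximum. The interval therefore contains no local minimum. At a point of $\mathcal D$, two maximizers in (4) would have a local minimum between them, so the maximizer $\nu$ is unique. It satisfies $R>0$ and $\partial_nR\ge0$. The absence of local minima also shows that $\bar R=R$ wherever $R>0$ and $\partial_nR>0$.

*Local concavity.* The function $R$ is continuous up to $n=0$, and $\bar R=\max_{t\in[0,1]}R(t\bar n,E,\epsilon)$. Hence $\bar R$ is continuous and $\mathcal D$ is open. Compactness and uniqueness show that $\nu$ is continuous on $\mathcal D$.

Fix a point of $\mathcal D$. By Part B, $R^{1/3}$ is concave on a ball around the corresponding point $(\nu,E,\epsilon)$. Take two points $\mathbf z_i=(\bar n_i,E_i,\epsilon_i)$ near the fixed point. Then $\mathbf z_i'=(\nu_i,E_i,\epsilon_i)$ lie in that ball. Since $\nu_i\le\bar n_i$, for $t\in[0,1]$ we have
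$$\bar R^{1/3}(t\mathbf z_1+(1-t)\mathbf z_2)\ge R^{1/3}(t\mathbf z_1'+(1-t)\mathbf z_2')\ge t\bar R^{1/3}(\mathbf z_1)+(1-t)\bar R^{1/3}(\mathbf z_2).$$
So $\bar R^{1/3}$ is locally concave, and hence concave on every segment contained in $\mathcal D$.

*Convexity of the domain.* The ratio $C^2/V=C\cdot C/(1-e^{-2C})$ increases with $\gamma$. By (4) and (19), increasing any coordinate within $\mathcal U$ preserves membership in $\mathcal D$. Any two points of $\mathcal D$ are therefore joined through their coordinatewise maximum, and $\mathcal D$ is connected.

Fix $\mathbf z_1\in\mathcal D$. The set of $\mathbf z_2\in\mathcal D$ with $[\mathbf z_1,\mathbf z_2]\subset\mathcal D$ is nonempty and open. On each such segment, concavity gives $\bar R\ge\min\{\bar R(\mathbf z_1),\bar R(\mathbf z_2)\}$. This inequality passes to limits by continuity on $\mathcal U$, so the set is also closed in $\mathcal D$. It must equal $\mathcal D$. Thus $\mathcal D$ is convex and $\bar R^{1/3}$ is concave on it.

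### D. Optimality of the Exponent $1/3$

Suppose that $\bar R^\alpha$ is concave for some $\alpha>1/3$. Concavity persists when the exponent is reduced, so we may assume $\alpha\le1/2$.

The values $x\in(0,1)$, $s>0$, and $q>0$ can be prescribed independently by setting $n=q^2/(4s^2V)$ and $E=n\gamma$. As $x\to0$, we have $s^*=\frac16+\frac29x+O(x^2)$. At $s=s^*$, this gives
$$w\sim x/3,\qquad\rho\sim x/3,\qquad d\sim x,\qquad\kappa\sim2x/3.$$
For small $x$ and $s<s^*$, both $R$ and $\partial_nR$ are positive. Then $\bar R=R$ nearby, so (17) must hold. Let $s\uparrow s^*$, divide by $x$, and let $x\to0$:
$$\frac\beta3+\frac32+\frac{[2-(\beta-1)\theta]^2}{3[2(1+q^2)+(2-\beta)\theta^2]}\le\frac83.$$
Now let $q\to0$, that is, $\epsilon\uparrow1/2$. Then $\theta\to0$ and the third term tends to $2/3$. We obtain $\beta\le3/2$, which contradicts $\alpha>1/3$.

### E. Fixed Block Length and Error Probability

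By (19), the set $\{E:R>0\}$ is a half-line. In (14), take $a=c=0$ and $b=1$. Put
$$t=2sv,\qquad Y=\frac Vv=\gamma^2+2\gamma,\qquad\ell=\frac CY=\frac12\int_0^1\frac{du}{1+uY}.$$
Then $\rho=Y(\ell-t)$, $\dot F/n=1-t$, and $\ddot F/n=3t-1+t/Y$. Positive rate means $0<t<\ell<1/2$. Concavity of $F^{7/8}$ is equivalent to $F\ddot F\le\dot F^2/8$, that is,
$$(\tfrac12-t)t+\big[Y(\ell-t)(3t-1)-(\tfrac12-\ell)t\big]\le\frac{(1-t)^2}8.\tag{21}$$
Since $(1-t)^2/8-(\frac12-t)t=(1-3t)^2/8$, it suffices to show that the bracket is nonpositive. This is clear if $t\le1/3$.

Suppose $t>1/3$. The function $\ell(Y)$ is convex and decreasing, with $\ell(0)=\frac12$ and $\ell(2)=\frac14\ln3<\frac13$. Hence $Y<2$, and convexity gives $\frac12-\ell\ge Y/12$. Also,
$$(\ell-t)(3t-1)\le(\tfrac12-t)(3t-1)\le\tfrac1{48}.$$
The bracket is at most $Y/48-Y/36<0$, which proves (21).

Finally, fix $\epsilon$ and let $Y\to0$, choosing $n$ so that $t=1/3$. Then $F\ddot F/\dot F^2\to1/8$. Concavity of $F^\alpha$ requires this ratio to be at most $1-\alpha$, so $\alpha\le7/8$. ∎

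## Appendix B: Proof of Theorem 2

As in [1], we separate the curvature of the rate from that of the cost. The following lemma supplies the second part, and strengthens the convexity in the rate that follows from [4].

**Lemma 2.** *Let $\mathbf A$ be invertible and $\mathbf N\succ0$. For $L=L^{\rm lb}$ or $L=L^{\rm ex}$, the function $\Phi(\tau)=L(h+1/\tau)$ is nondecreasing and convex on $\tau>0$.*

*Proof:* The logarithmic mean
$$\Lambda(\lambda)=\frac1{\ln(1+1/\lambda)}=\int_0^1\lambda^{1-u}(1+\lambda)^u\,du$$
is an average of increasing concave functions. It is therefore an increasing concave bijection of $(0,\infty)$. For (5),
$$\Phi(\tau)=L^0+m\det(\mathbf{NM})^{1/m}\,\Lambda^{-1}(m\tau/2),$$
which is nondecreasing and convex.

For (6), let $\lambda_1,\dots,\lambda_m>0$ be the eigenvalues of $\mathbf X=\mathbf N^{-1/2}\mathbf{APA}^T\mathbf N^{-1/2}$. Then
$$I(\mathbf P)-h=\frac12\ln\frac{\det(\mathbf X+\mathbf I)}{\det\mathbf X}=\frac12\sum_i\ln\Big(1+\frac1{\lambda_i}\Big)>0.\tag{22}$$
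Consequently,
$$\Psi(\mathbf P)\triangleq\frac1{I(\mathbf P)-h}=2\Big(\sum_i\frac1{\Lambda(\lambda_i)}\Big)^{-1}.$$
The harmonic mean is concave and nondecreasing in its positive arguments. The right side is thus a symmetric concave function of the eigenvalues.

Davis's theorem [12] states that a symmetric concave function of the eigenvalues is a concave function of the symmetric matrix. Since $\mathbf X$ is linear in $\mathbf P$, the function $\Psi$ is concave on $\mathbf P\succ0$. Now
$$\Phi(\tau)=L^0+\inf\big\{\operatorname{tr}(\mathbf{\Theta P}):\ 0\prec\mathbf P\preceq\mathbf{APA}^T+\mathbf N,\ \Psi(\mathbf P)\ge\tau\big\}.$$
The constraints define a convex set in $(\mathbf P,\tau)$, and the objective is linear and nonnegative. Its infimum over $\mathbf P$ is therefore convex in $\tau$. It is nondecreasing because the feasible set shrinks as $\tau$ grows. ∎

To prove part 1, put $f=\bar R^{1/3}$. By (5) and (22), both costs are infinite when $\bar R\le h$. Since $h\ge0$, Theorem 1 shows that $\{\bar R>h\}$ is convex and that $f$ is concave on it.

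On $t>h^{1/3}$, the function $\psi(t)=1/(t^3-h)$ is decreasing, and
$$\psi''(t)=\frac{12t^4+6ht}{(t^3-h)^3}>0.$$
Hence $\psi\circ f=1/(\bar R-h)$ is convex on $\{\bar R>h\}$. By Lemma 2, so is $L(\bar R)=\Phi\circ\psi\circ f$. Extending it by $+\infty$ outside this convex set proves part 1.

For part 2, Theorem 1 shows that $R^{7/8}$ is concave in $E$ where $R>0$, and hence so is $R^{1/3}$. The same argument applies with $f=R^{1/3}$. ∎
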